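# The exact minimax risk of kernel spectrum estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the feature space is large, the eigenvalues of a kernel matrix are biased estimates of those of the covariance operator. We determine how well the latter can be estimated, including the leading constant. For $n$ observations from an arbitrary distribution on the unit ball of a $d$-dimensional feature space, the minimax $\ell_1$ risk is
$$(1+o(1))\;\pi\sqrt{\frac{d}{2n\log(d^3/n)}}\qquad\text{whenever } n^{1/3}\ll d\ll n\log n .$$
The formula also holds for learning a discrete distribution up to relabelling. There the constant was unknown, as was the order of the risk near $d=n^{1/3}$. Our estimator uses only the kernel matrix and runs in randomized polynomial time. As an application we find the exact minimax risk for kernel entropy, with Shannon entropy as a special case.

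**Keywords:** kernel methods, spectrum estimation, sharp minimax constants, distribution learning, entropy estimation, Vendi score

## 1. Introduction

Much of what a kernel method can do with a distribution is determined by the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of its covariance operator. They give the variance explained by the principal components, the effective dimension in ridge regression, and the kernel entropy that is used to measure the diversity of generated data. The usual estimates are the eigenvalues of the normalized kernel matrix. In dimension $d$, their total error is of order $\sqrt{d/n}$ in the worst case.

One special case shows that this can be improved. For the kernel $\mathbf 1\{x=y\}$, the eigenvalues are the sorted probabilities of a discrete distribution. Valiant and Valiant (2011) discovered that these can be learned from a number of observations of order $d/\log d$. This raises two questions. Does the saving persist when the feature vectors are not orthogonal and nothing is assumed about their distribution? And how large is it exactly? To our knowledge the second question was unanswered even for discrete distributions.

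We answer both. The smallest achievable worst-case value of $\mathbb E\sum_j|\hat\lambda_j-\lambda_j|$ is asymptotic to
$$\pi\sqrt{\frac{d}{2n\log(d^3/n)}},$$
for general and for discrete distributions alike. In particular, let the target error $\delta$ tend to zero with $\log(1/\delta)=o(\log d)$. Then the necessary and sufficient sample size is
$$(1+o(1))\,\frac{\pi^2}{4}\,\frac{d}{\delta^2\log d}.$$

The method estimates the Fourier transform of the *square roots* of the eigenvalues. At each frequency $t$, the cycles of the kernel matrix provide an unbiased estimate. The main step is to prove that its variance grows essentially no faster than $e^{t^2/4}$, for every distribution. The number $1/4$ determines the minimax constant, so no constant factor may be lost in the exponent. We obtain it from an energy inequality for a system of wave equations.

The contributions are:

1. A distribution-free variance bound with the optimal exponent.
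2. The exact asymptotic minimax risk for kernel spectra and for sorted distributions.
3. The order of this risk for all $n$ and $d$.
4. A polynomial-time implementation based on random principal submatrices.
5. The exact asymptotic minimax risk for kernel entropy and Shannon entropy on large alphabets.

Sections 2 and 3 cover earlier work and background. Section 4 presents the estimator, Section 5 explains it in the discrete case, and Section 6 gives the minimax risk. Section 7 treats computation, Section 8 treats entropy, and Section 9 concludes. The proofs are collected in the appendix.

**Notation.** Logarithms are natural. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$. The constructions involve a parameter $\varepsilon\in(0,1/2)$, which is held fixed as $n,d\to\infty$ and sent to zero afterwards. Implied constants in the proofs may depend on it. The Frobenius norm is $\|\cdot\|_F$, and $\mathcal F\sigma(t)=\int e^{its}\sigma(ds)$.

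## 2. Previous work

The convergence of kernel matrix eigenvalues was studied by Koltchinskii and Giné (2000) and Rosasco et al. (2010), among others. Corrections for their bias have relied on a model for the data. El Karoui (2008) inverts the Marchenko–Pastur equation. Kong and Valiant (2017) estimate spectral moments from cycles in the Gram matrix, and obtain consistency with $n=o(d)$ for linear images of vectors with independent coordinates. We also use cycle statistics. Koltchinskii (2024) estimates smooth trace functionals of Gaussian covariances by combining plug-in estimates at several sample sizes, a device analysed by Jiao and Han (2020). Our implementation is a version of it.

The closest result is Theorem 1 of Han, Jiao and Weissman (2018). For discrete distributions and $n\gtrsim d/\log d$, they show that the minimax sorted $\ell_1$ risk has order
$$\sqrt{\frac d{n\log n}}+\widetilde\Theta\Big(\sqrt{\frac dn}\wedge n^{-1/3}\Big),$$
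where $\widetilde\Theta$ hides factors $n^{o(1)}$. The square-root scale and the threshold $n^{1/3}$ both appear in their work. For Shannon entropy, the order of the risk was found by Wu and Yang (2016) and Jiao et al. (2015).

| | Target | Distributions | Optimal order | Exact constant |
|---|---|---|---|---|
| Kernel matrix eigenvalues | spectrum | all bounded | only for $d\lesssim n^{1/3}$ | no |
| Han et al. (2018) | spectrum | discrete | except near $d=n^{1/3}$ | no |
| Wu and Yang (2016), Jiao et al. (2015) | entropy | discrete | yes | no |
| This paper | both | all bounded | yes | yes |

The last row refers to the ranges in Theorems 2 and 3. Corollary 1 gives the order for the spectrum everywhere.

The general strategy of estimating an approximation without bias, and proving lower bounds from its dual, goes back to Lepski et al. (1999); see also Polyanskiy and Wu (2019). Cai and Low (2011) used it to obtain an exact constant for the $\ell_1$ norm of a bounded Gaussian mean. Our smoothing kernel is the classical extremal one of Favard (1937); see Vaaler (1985).

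Kernel entropy is studied by Sánchez Giraldo et al. (2015), Bach (2023) and Friedman and Dieng (2023). Estimating the same functional from copies of a quantum state, as in Chen et al. (2026), is a different statistical experiment.

## 3. Background

Let $Z_1,Z_2,\dots$ be independent with law $P$ on the unit ball of $\mathbb R^d$. Put
$$C=\mathbb E[ZZ^T],\qquad K_{ii'}=\langle Z_i,Z_{i'}\rangle ,$$
and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$. This covers every kernel with $k(x,x)\le1$ whose covariance operator has rank at most $d$, since its feature vectors almost surely lie in the range of that operator. The minimax risk is
$$R(n,d)=\inf_{\hat\lambda}\sup_P\ \mathbb E\sum_{j=1}^d|\hat\lambda_j-\lambda_j|,$$
where $\hat\lambda$ is any function of $Z_1,\dots,Z_n$, possibly randomized. Let $R^\circ(n,d)\le R(n,d)$ be the same quantity with $P$ supported on the standard basis vectors. It is the minimax risk for a sorted distribution on $d$ symbols.

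The matrix $C_n=\frac1n\sum_{i\le n} Z_iZ_i^T$ has the same non-zero eigenvalues as $K/n$, and $\mathbb E\|C_n-C\|_F^2\le1/n$. The Hoffman–Wielandt inequality gives
$$\mathbb E\sum_{j\le k}|\lambda_j(C_n)-\lambda_j|\le\sqrt{k/n}.\tag{1}$$

We use the first $N$ observations, where $N$ is an independent Poisson variable with mean $\nu=(1-\varepsilon)n$. The event $N>n$ has probability at most $1/(\varepsilon^2n)$, and on it our estimators return zero. We may therefore analyse them on the infinite sequence and add this event at the end.

Write $\mu=\nu P$. The factorial moments of $N$ are $\nu^k$, so for bounded $h$,
$$\mathbb E\sum_{i_1,\dots,i_k\le N\text{ distinct}}h(Z_{i_1},\dots,Z_{i_k})=\int h\,d\mu^k.\tag{2}$$

For lower bounds we use Le Cam's two-point inequality. For any statistic $T$, laws $\mathbb P_0,\mathbb P_1$ and numbers $a_0,a_1$,
$$\tfrac12\mathbb E_0|T-a_0|+\tfrac12\mathbb E_1|T-a_1|\ge\tfrac12|a_0-a_1|\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).\tag{3}$$
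It follows by integrating the triangle inequality against $\mathbb P_0\wedge\mathbb P_1$. It remains true when both losses are truncated at $|a_0-a_1|$.

## 4. Spectrum estimation with the wave trace

Let $A=\nu C$ and $s_j=\sqrt{\nu\lambda_j}$. The *wave trace* is
$$W(t)=\operatorname{tr}\cos(t\sqrt A)=\sum_{j=1}^d\cos(ts_j).$$
We estimate it by the finite sum
$$\widehat W(t)=d+\sum_{k\ge1}\frac{(-t^2)^k}{(2k)!}\,\Gamma_k,\qquad
\Gamma_k=\sum_{i_1,\dots,i_k\le N\text{ distinct}}K_{i_1i_2}K_{i_2i_3}\cdots K_{i_ki_1}.$$

**Theorem 1 (Wave trace).** *For every $P$ on the unit ball and every $t\ge0$, we have $\mathbb E\widehat W(t)=W(t)$ and*
$$\operatorname{Var}\widehat W(t)\le\frac{t^2}4\Big(\sum_{j=1}^d\sin^2(ts_j)+e^2d\,\big(e^{t^2/4}-1\big)\Big)\le 2d\,t^2e^{t^2/4}.$$

To recover the eigenvalues we estimate the counting function $F(s)=\#\{j:s_j>s\}$. Set
$$L=\log(d^3/n),\qquad \tau=\sqrt{n/d},\qquad \omega=\sqrt{2(1-\varepsilon)L},\qquad b=\omega^2\tau,$$
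and define
$$\gamma(t)=\frac1{\varepsilon\omega}\int_{(1-\varepsilon)\omega}^{\omega}\frac{\mathbf 1\{t<u\}}u\cot\frac{\pi t}{2u}\,du .$$
We use Fourier inversion below $b$ and the sample eigenvalues above it:
$$\widehat F(s)=\begin{cases}d-\displaystyle\int_0^\omega\gamma(t)\sin(ts)\,\widehat W(t)\,dt,& 0<s\le b,\\[2mm] \#\{j:\nu\lambda_j(C_n)>s^2\},& s>b.\end{cases}$$
With $[x]_0^1=\min\{1,\max\{0,x\}\}$, the estimator is
$$\hat\lambda_j=\frac1\nu\int_0^\infty2s\,\big[\widehat F(s)-j+1\big]_0^1\,ds.\tag{4}$$
These numbers are non-negative and non-increasing in $j$. They depend on the data only through $K$.

## 5. Prelude: Discrete distributions

This section explains the constant informally. Nothing in it is used in the proofs.

For a discrete distribution, the count $N_j$ of the $j$th most likely symbol is Poisson with mean $s_j^2$. The estimator becomes $\widehat W(t)=\sum_jH_{2N_j}(t/2)/H_{2N_j}(0)$, where $H_k$ are the Hermite polynomials. Since $\sqrt{N_j}$ is roughly normal with mean $s_j$ and variance $1/4$, sampling damps frequency $t$ by $e^{-t^2/8}$.

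In the hardest case, the $d$ numbers $s_j$ are spread over an interval around $\tau$ whose length is a small multiple of $\tau$. Their density is then about $d/\tau=e^{L/2}$. Frequency $t$ is locally detectable when $e^{L/2}e^{-t^2/4}\gg1$, which means $t<\sqrt{2L}$.

Two interlaced lattices at distance $\pi/\omega$ from each other have the same Fourier transform below frequency $\omega$. Each $s_j$ is thus uncertain by $\pi/(2\omega)$, with $\omega\approx\sqrt{2L}$. The total error in the eigenvalues is
$$d\cdot\frac{2\tau}n\cdot\frac{\pi}{2\sqrt{2L}}=\pi\sqrt{\frac d{2nL}}.$$

For general $P$ there are no counts, and the matrices $Z_iZ_i^T$ do not commute. Theorem 1 shows that the same frequencies are nevertheless accessible.

## 6. Minimax risk of spectrum estimation

**Theorem 2 (Exact risk).** *If $n^{1/3}\ll d\ll n\log n$, then*
$$R(n,d)\sim R^\circ(n,d)\sim\pi\sqrt{\frac d{2n\log(d^3/n)}}.$$
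*The worst-case risk of the estimator (4) is at most $(1-\varepsilon)^{-5/2}+o(1)$ times this value.*

**Proof outline.**

1. Bound the loss by a weighted $L^1$ distance between counting functions.
2. Bound the bias by the best $L^1$ approximation of a step at bandwidth $\omega$, whose error is $\pi/(2\omega)$.
3. Bound the noise by Theorem 1 and Plancherel's identity.
4. For the lower bound, place many independent pairs of interlaced lattices near $\tau$.
5. Shift a contour to show that the members of each pair give nearly identical Poisson mixtures.

### 6.1. Two corollaries

Outside the range of Theorem 2, either the sample eigenvalues or the zero vector already have the optimal order. We obtain the order everywhere, which removes the unspecified factors from the theorem of Han et al. (2018).

**Corollary 1.** *For all $n\ge1$ and $d\ge2$, with absolute constants,*
$$R(n,d)\asymp R^\circ(n,d)\asymp\min\Big\{1,\sqrt{\frac d{n\log(e+d^3/n)}}\Big\}.$$

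Principal component analysis is usually applied to centred data. This makes no difference to the constant.

**Corollary 2.** *Under the assumptions of Theorem 2, the minimax risk for the eigenvalues of $C-\mathbb E[Z]\mathbb E[Z]^T$ has the same asymptotic value.*

## 7. Computation

The definition of $\widehat W$ has exponentially many terms. It can instead be evaluated from the spectra of random subsets of the data.

**Proposition 1.** *Fix $B\ge1$ and a sample of size $N\le n$. There is a randomized algorithm that computes the eigenvalues of $n^{O_B(1)}$ principal submatrices of $K$ and returns a cosine sum $\widetilde W$ such that*
$$\mathbb E|\widetilde W(t)-\widehat W(t)|^2\le n^{-B}\qquad\text{for all }0\le t\le B\sqrt{\log n}.$$

Our estimators use $\widehat W$ only on such an interval, through integrals with weights of polynomial size. For large $B$, substituting $\widetilde W$ therefore leaves their asymptotic risks unchanged. The remaining steps are one-dimensional quadratures.

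## 8. Application: Kernel entropy

Suppose that $\|Z\|=1$, so that $\operatorname{tr}C=1$. The kernel entropy is $H=-\sum_j\lambda_j\log\lambda_j$, and $e^H$ is the population Vendi score. For discrete distributions $H$ is the Shannon entropy. Define
$$\varphi(s)=\int_1^\infty\frac{\cos ts}{t^3}\,dt,\qquad
\kappa=\inf_{f\in L^1[0,1]}\ \sup_{s\in\mathbb R}\Big|\varphi(s)-\int_0^1f(t)\cos(ts)\,dt\Big|.$$
The absolute constant $\kappa\in(0,1/2]$ plays the role for $s^2\log|s|$ that Bernstein's constant plays for $|s|$.

**Theorem 3 (Entropy).** *If $\sqrt n\log^2n\ll d\ll n\log n$, then*
$$\inf_{\widehat H}\sup_P\ \mathbb E|\widehat H-H|\sim\frac{\kappa\,d}{n\log d}.$$
*The supremum may be taken over all distributions on the unit sphere of $\mathbb R^d$, or only over discrete distributions on $d$ symbols. The same formula holds for the root mean squared error.*

For Shannon entropy the known order is $d/(n\log d)+(\log d)/\sqrt n$ (Wu and Yang, 2016). Theorem 3 covers the whole range in which the first term dominates and tends to zero.

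## 9. Conclusion

We have found the exact asymptotic cost of estimating the spectrum and the entropy of a covariance operator from bounded data. In both problems discrete distributions are asymptotically least favourable, so allowing arbitrary kernels costs nothing to first order.

Some questions remain. At the boundaries $d\asymp n^{1/3}$ and $d\asymp n\log n$ we have the order of the spectral risk but not its constant. We know no closed form for $\kappa$. Finally, the exponent in Proposition 1 is large, and we make no claim about performance at practical sample sizes.

## Appendix A. Proofs

We begin with two lemmas. The first is classical, apart from an averaging that improves the tails. Let
$$G(x)=\int_0^1\cot\frac{\pi t}2\,\sin(tx)\,dt,\qquad r=\tfrac12(\operatorname{sgn}-G),\qquad r_\varepsilon(x)=\frac1\varepsilon\int_{1-\varepsilon}^1r(vx)\,dv .$$

**Lemma 1 (Approximation of a step).** *We have $\int|r_\varepsilon|\le\frac{\pi}{2(1-\varepsilon)}$ and $\int|x\,r_\varepsilon(x)|\,dx<\infty$.*

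*Proof.* The function $r$ is odd, so take $x>0$. In $\int_\delta^1\cot(\pi t/2)e^{itx}dt$, replace the path by a quarter circle of radius $\delta$ and the vertical rays above $i\delta$ and $1$. As $\delta\to0$, the quarter circle contributes $i$. The first ray contributes a real number. Taking imaginary parts gives
$$r(x)=\tfrac12\,\ell(x)\sin x,\qquad \ell(x)=\int_0^\infty\tanh\frac{\pi v}2\,e^{-vx}\,dv .$$
Since $\int_0^\infty|\sin x|e^{-vx}dx=\coth(\pi v/2)/(1+v^2)$, we get $\int_{\mathbb R}|r|=\pi/2$. This proves the first claim.

The function $\ell$ is decreasing and at most $\pi/(2x^2)$. By the second mean value theorem, $|r_\varepsilon(x)|\le\ell((1-\varepsilon)x)/(\varepsilon x)=O(x^{-3})$. This proves the second claim. ∎

**Lemma 2 (Poisson mixtures).** *Let $\omega\ge4$, and let $\pi_0,\pi_1$ be probability measures on $\mathbb R$ with $\mathcal F\pi_0=\mathcal F\pi_1$ on $[-\omega,\omega]$. Let $\pi_*$ be the law of $\sqrt{(U+V)^2+\omega^2/16}$, where $U$ has law $(\pi_0+\pi_1)/2$ and $V$ is independent with density $\frac52(1+|x|)^{-6}$. Put*
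$$\tilde\pi_\theta=(1-\omega^{-6})\,\pi_\theta+\omega^{-6}\pi_* .$$
*Let $M_\theta$ be the law of a Poisson variable with mean $s^2$, where $s$ is drawn from $\tilde\pi_\theta$. Then, with an absolute constant,*
$$\mathrm{KL}(M_0\|M_1)\lesssim e^{\omega-\omega^2/4}.$$

*Proof.* The Poisson probability $Q_j(s)=e^{-s^2}s^{2j}/j!$ is an entire function of $s$. For real $x,y$ it satisfies
$$|Q_j(x-iy)|=e^{2y^2}Q_j\big(\sqrt{x^2+y^2}\big).\tag{5}$$
Write $Q_j(s)=\int a_j(t)e^{its}dt$, where $a_j$ is a real even polynomial times $e^{-t^2/4}$.

Fix a smooth function $\vartheta_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\vartheta(t)=\vartheta_0(t-\omega+1)$ and $y=\omega/4$, and define $\zeta$ by $\int\zeta(x)e^{itx}dx=e^{-ty}\vartheta(t)$. Six integrations by parts in the inversion formula give
$$|\zeta(x)|\lesssim\omega^6e^{-(\omega-1)y}(1+|x|)^{-6}.$$
By Fubini's theorem,
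$$Q_j^+(s):=\int\zeta(x)\,Q_j(s+x-iy)\,dx=\int a_j(t)\vartheta(t)e^{its}dt .$$
The function $Q_j-2\operatorname{Re}Q_j^+$ has Fourier density $a_j(t)(1-\vartheta(t)-\vartheta(-t))$, which vanishes outside $[-\omega,\omega]$. Its integral against $\pi_0-\pi_1$ is therefore zero.

Let $M_*(j)=\int Q_j\,d\pi_*$. Using (5) and $2y^2-(\omega-1)y=\omega/4-\omega^2/8$, we obtain
$$|M_0(j)-M_1(j)|\le2\int|Q_j^+|\,d(\pi_0+\pi_1)\lesssim\omega^6e^{\omega/4-\omega^2/8}M_*(j).$$
Since $M_1\ge\omega^{-6}M_*$,
$$\mathrm{KL}(M_0\|M_1)\le\sum_j\frac{(M_0(j)-M_1(j))^2}{M_1(j)}\lesssim\omega^{18}e^{\omega/2-\omega^2/4}.\qquad∎$$

### Proof of Theorem 1

We may assume $t>0$. Write $g(x)=\cos(t\sqrt x)=\sum_kg_kx^k$ and $\Phi(M)=\operatorname{tr}g(M)$. For vectors $z_i$ in the unit ball, put $X_i=z_iz_i^T$.

*Variance expansion.* This step is the standard expansion of a Poisson U-statistic (Reitzner and Schulte, 2013). Let $h_k$ be the symmetrization of the multilinear form $\operatorname{tr}(X_1\cdots X_k)$. Then $\Gamma_k$ is the sum of $h_k$ over distinct tuples, and each summand is at most one in absolute value. By (2), $\mathbb E\Gamma_k=\operatorname{tr}A^k$.

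Two tuples of lengths $k$ and $l$ can share exactly $j$ indices in $j!\binom kj\binom lj$ ways. Moreover,
$$D^j(\operatorname{tr}A^k)[X_1,\dots,X_j]=j!\tbinom kj\,h_k(X_1,\dots,X_j,A,\dots,A).$$
Hence (2) gives
$$\mathbb E\,\Gamma_k\Gamma_l=\sum_{j\ge0}\frac1{j!}\int D^j(\operatorname{tr}A^k)\,D^j(\operatorname{tr}A^l)\,d\mu^j .$$
Multiply by $g_kg_l$ and sum. The series converges absolutely, because replacing $h_k$ by $1$ and $g_k$ by $|g_k|$ gives at most $\mathbb E\cosh^2(t\sqrt N)<\infty$. Thus $\mathbb E\widehat W(t)=W(t)$, and
$$\operatorname{Var}\widehat W(t)=\sum_{j\ge0}\frac1{(j+1)!}\int\big(D^{j+1}\Phi(A)[X_0,\dots,X_j]\big)^2d\mu^{j+1}.\tag{6}$$

*Ordered derivatives.* We have $g'(x)=-\frac t2\,\sin(t\sqrt x)/\sqrt x$ and $D\Phi(A)[X_0]=\langle z_0,g'(A)z_0\rangle$. Define
$$B_j(t;z_1,\dots,z_j)=\sum_{k\ge j}\frac{(-1)^kt^{2k+1}}{(2k+1)!}\sum_{k_0+\dots+k_j=k-j}A^{k_0}X_1A^{k_1}\cdots X_jA^{k_j}.$$
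Differentiating the power series of $g'$ gives
$$D^{j+1}\Phi(A)[X_0,\dots,X_j]=-\frac t2\sum_{\varsigma}\big\langle z_0,B_j(t;z_{\varsigma(1)},\dots,z_{\varsigma(j)})z_0\big\rangle ,$$
where the sum runs over the $j!$ permutations. For any matrix $M$,
$$\int\langle z,Mz\rangle^2d\mu\le\int\|M^Tz\|^2d\mu=\|A^{1/2}M\|_F^2 .$$
So (6) and the triangle inequality in $L^2$ give
$$\operatorname{Var}\widehat W(t)\le\frac{t^2}4\sum_{j\ge0}\frac{j!}{j+1}\int\|A^{1/2}B_j\|_F^2\,d\mu^j.\tag{7}$$
The integral for $j=0$ equals $\sum_i\sin^2(ts_i)$.

*Energy inequality.* Fix a unit vector $v$, and regard $u_j(t)=B_j(t;\cdot)v$ as an element of $L^2(\mu^j;\mathbb R^d)$. Separating the words in $B_j$ by their first letter shows that
$$\ddot u_j=-Au_j-X_1u_{j-1}(z_2,\dots,z_j),\qquad u_j(0)=0,\qquad\dot u_j(0)=v\,\mathbf 1\{j=0\},$$
where $u_{-1}=0$.

Put $\alpha_j=\|\dot u_j\|$ and $\beta_j=\|A^{1/2}u_j\|$. Since $\int\|zz^Tu\|^2d\mu(z)\le\langle u,Au\rangle$, the forcing term has norm at most $\beta_{j-1}$. Therefore
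$$\frac d{dt}(\alpha_j^2+\beta_j^2)\le2\alpha_j\beta_{j-1}.$$
For $x>0$ and $J\ge1$, let $\mathcal E=\sum_{j=0}^Jx^{2j}(\alpha_j^2+\beta_j^2)$. Then $\mathcal E(0)=1$, and
$$\dot{\mathcal E}\le x\sum_{j=1}^J2(x^j\alpha_j)(x^{j-1}\beta_{j-1})\le x\,\mathcal E .$$
The last step uses each $\alpha_j^2$ and each $\beta_j^2$ at most once, which is what gives the sharp exponent. It follows that $\beta_J^2\le x^{-2J}e^{xt}$.

Take $x=2J/t$ and use $J!\le e\sqrt J\,(J/e)^J$ to obtain
$$\beta_J^2\le\Big(\frac{et}{2J}\Big)^{2J}\le\frac{e^2J}{(J!)^2}\Big(\frac{t^2}4\Big)^J.$$
Now sum over $v$ in an orthonormal basis. The term of index $J\ge1$ in the sum in (7) is at most $e^2d\,(t^2/4)^J/J!$. This proves the first bound, and the second follows from $e^2/4<2$. ∎

### Proof of Theorem 2

The assumptions imply $L\to\infty$ and $\tau^2L\to\infty$. Indeed, $\tau^2L\ge L$ when $d\le n$, and $\tau^2L\ge2n(\log n)/d$ otherwise. Note also that $\tau/d=e^{-L/2}$.

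**Upper bound.** Formula (4) returns $\lambda_j$ when $\widehat F$ is replaced by $F$. For real $x,x'$ we have $\sum_j\big|[x-j+1]_0^1-[x'-j+1]_0^1\big|\le|x-x'|$. Hence
$$\nu\sum_j|\hat\lambda_j-\lambda_j|\le\int_0^\infty2s\,|\widehat F(s)-F(s)|\,ds.\tag{8}$$

*Bias.* For almost every $s>0$,
$$F(s)=d-\tfrac12\sum_j\big(\operatorname{sgn}(s-s_j)+\operatorname{sgn}(s+s_j)\big).$$
We also have
$$\tfrac12\big(G(u(s-s_j))+G(u(s+s_j))\big)=\frac1u\int_0^u\cot\frac{\pi t}{2u}\,\sin(ts)\cos(ts_j)\,dt .$$
Averaging over $u$ shows that, for almost every $s\le b$,
$$\mathbb E\widehat F(s)-F(s)=\sum_j\big(r_\varepsilon(\omega(s-s_j))+r_\varepsilon(\omega(s+s_j))\big).$$
Apply Lemma 1, using $|s|\le s_j+|s-s_j|$ and $\sum_js_j\le\sqrt{\nu d}\le d\tau$. This gives
$$\int_0^b2s\,|\mathbb E\widehat F-F|\,ds\le\sum_j\int_{\mathbb R}2|s|\,|r_\varepsilon(\omega(s-s_j))|\,ds\le\frac{\pi d\tau}{(1-\varepsilon)\omega}+O\Big(\frac d{\omega^2}\Big).$$
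The last term is $o(d\tau/\omega)$ because $\tau\omega\to\infty$.

*Noise.* We have $0\le\gamma(t)\le2/(\pi t)$. Plancherel's identity for the sine transform and Theorem 1 give
$$\mathbb E\int_0^b(\widehat F-\mathbb E\widehat F)^2ds\le\frac\pi2\int_0^\omega\gamma(t)^2\operatorname{Var}\widehat W(t)\,dt\le2d\,\omega\,e^{\omega^2/4}.$$
By Cauchy–Schwarz,
$$\mathbb E\int_0^b2s\,|\widehat F-\mathbb E\widehat F|\,ds\le2b^{3/2}\sqrt{d\omega}\,e^{\omega^2/8}=2d\tau\,\omega^{7/2}e^{-\varepsilon L/4}=o(d\tau/\omega).$$

*Large eigenvalues.* Both $C$ and $C_n$ have trace at most one. Each therefore has at most $\nu/b^2\le d/\omega^4$ eigenvalues above $b^2/\nu$. By (1), the range $s>b$ contributes at most $d\tau/\omega^2$ to the expectation of (8).

Add the three contributions and divide by $\nu$. The event $N>n$ adds $O(1/n)$, which is negligible. The risk is at most $\big((1-\varepsilon)^{-5/2}+o(1)\big)\pi\sqrt{d/(2nL)}$, uniformly in $P$.

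**Lower bound.** From now on $\omega=\sqrt{2(1+\varepsilon)L}$ and $h=(1-\varepsilon)\pi/\omega$. Let
$$\rho(x)=\Big(\frac{\sin(x/6)}{x/6}\Big)^6 ,$$
which is the characteristic function of a continuous density supported on $[-1,1]$.

*Two lattice laws.* Let $\rho_\varepsilon$ be the probability density proportional to $\rho(\varepsilon\pi x)$. Its Fourier transform vanishes outside $(-\varepsilon\pi,\varepsilon\pi)$. For $\theta\in\{0,1\}$, Poisson summation gives
$$\sum_{k\in2\mathbb Z+\theta}2\rho_\varepsilon(k)e^{itk}=\sum_{l\in\mathbb Z}(-1)^{\theta l}\,\mathcal F\rho_\varepsilon(t+\pi l).$$
For $|t|\le(1-\varepsilon)\pi$, only $l=0$ contributes. The weights $2\rho_\varepsilon(k)$ therefore define symmetric random variables $\xi_0\in2\mathbb Z$ and $\xi_1\in2\mathbb Z+1$ whose characteristic functions agree on this interval. Both have finite fourth moments.

Put $T_\theta(x)=\mathbb P(\xi_\theta>x)$. The integral $\int|T_0-T_1|$ is the Wasserstein distance between the two laws. It is at least one, since their supports are at distance one. Fix $J=J(\varepsilon)$ such that $\int_{-J}^J|T_0-T_1|\ge1-\varepsilon$.

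*The prior.* Let $m=\lfloor\varepsilon\tau/(2Jh)\rfloor$ and $q=\lfloor d/m\rfloor$. Then $m\asymp\tau\omega\to\infty$, $q\asymp e^{L/2}/\omega\to\infty$ and $mq\sim d$. Choose disjoint intervals
$$I_w=(c_w-Jh,\,c_w+Jh)\subset[(1+\varepsilon)\tau,(1+2\varepsilon)\tau],\qquad w=1,\dots,m.$$
The laws of $c_w+h\xi_0$ and $c_w+h\xi_1$ satisfy the hypothesis of Lemma 2. Let $\tilde\pi_{w,0}$ and $\tilde\pi_{w,1}$ be the resulting mixtures.

Draw independent fair bits $\theta_1,\dots,\theta_m$. Form $m$ groups of $q$ symbols, and for each symbol $a$ in group $w$ draw $s_a$ independently from $\tilde\pi_{w,\theta_w}$. Put $s_a=0$ for the remaining symbols. Finally, let
$$\Lambda=\sum_as_a^2,\qquad\Lambda_0=\mathbb E\Lambda,\qquad p_a=s_a^2/\Lambda,$$
with $p$ arbitrary if $\Lambda=0$.

In group $w$, the conditional mean of $s_a^2$ does not depend on $\theta_w$. It equals $c_w^2+O(h^2+\omega^{-4})=c_w^2(1+o(1))$. Under either bit,
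$$\mathbb E(s_a^2-c_w^2)^2\lesssim\tau^2h^2+h^4+\omega^{-6}(\tau^2+\omega^4)\lesssim\tau^2 .$$
Consequently
$$(1+\varepsilon)^2-o(1)\le\Lambda_0/n\le(1+2\varepsilon)^2+o(1),\qquad\operatorname{Var}\Lambda=O(n).\tag{9}$$

*Reduction to Poisson counts.* Observe independent Poisson counts $N_a$ with means $s_a^2$. By (9) and Chebyshev's inequality, their total is below $n$ with probability $O(1/n)$. Otherwise, $n$ of the observations, drawn at random without replacement, form an i.i.d. sample from $p$.

Take any estimator with worst-case risk $\mathcal R$ over discrete distributions. Apply it to this sample, and return zero if the total is below $n$. Define
$$F(s)=\#\{a:|s_a|>s\},\qquad\widehat F(s)=\#\{j:\Lambda_0\hat\lambda_j>s^2\}.$$
The $\ell_1$ distance between $p$ and $(s_a^2/\Lambda_0)_a$ is $|\Lambda/\Lambda_0-1|$. By (9),
$$\frac1{\Lambda_0}\int_0^\infty2s\,\mathbb E|\widehat F(s)-F(s)|\,ds\le\mathcal R+O(n^{-1/2}).\tag{10}$$

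*One group at a time.* Fix $w$ and $s\in I_w$, and condition on all variables belonging to the other groups. Given $\theta_w=\theta$, the number $F(s)$ is a known constant plus a binomial variable with parameters $q$ and $g_\theta(s)$. Uniformly in $w$ and $s$,
$$g_\theta(s)=T_\theta\big((s-c_w)/h\big)+o(1).$$
The error term accounts for the component $\pi_*$ and for the event $c_w+h\xi_\theta<-s$.

By Lemma 2, the divergence between the two laws of the counts in group $w$ is $O(qe^{\omega-\omega^2/4})=O(e^{\omega-\varepsilon L/2})=o(1)$. By Pinsker's inequality, their total variation distance tends to zero. The binomial variable has standard deviation at most $\sqrt q$, so (3) gives
$$\mathbb E|\widehat F(s)-F(s)|\ge\frac q2\,|T_0-T_1|\big((s-c_w)/h\big)-o(q).$$
Multiply by $2s\ge2\tau$, integrate over $I_w$ and sum over $w$. The integral in (10) is then at least $(1-\varepsilon-o(1))\,d\tau h$.

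Since $L\le3\log d$, we have $n^{-1/2}\ll\sqrt{d/(nL)}$. We conclude that
$$R^\circ(n,d)\ge\Big(\frac{(1-\varepsilon)^2}{(1+2\varepsilon)^2\sqrt{1+\varepsilon}}-o(1)\Big)\,\pi\sqrt{\frac d{2nL}}.$$
Letting $\varepsilon\to0$ in both bounds proves the theorem. ∎

### Proof of Corollary 1

It suffices to show that every sequence $(n,d)$ has a subsequence along which the ratios stay bounded away from zero and infinity. Theorem 2 covers sequences with $n^{1/3}\ll d\ll n\log n$. Two cases remain.

Suppose that $d^3/n$ is bounded. The upper bound is (1). For the lower bound we may take $d$ even, since $R^\circ$ is non-decreasing in $d$. Let $p_j$ be proportional to $d+j$. These probabilities are of order $1/d$, and their gaps are of order $1/d^2$.

Within each pair of consecutive symbols, transfer mass $\pm\delta$, where $\delta=c/\sqrt{nd}$. For a small enough constant $c$, the order of the probabilities is preserved. Changing one sign gives a divergence of $O(nd\delta^2)=O(c^2)$ between the laws of the sample. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $R^\circ\gtrsim d\delta\asymp\sqrt{d/n}$.

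Suppose instead that $d\to\infty$ and $d\gtrsim n\log n$. The claimed order is then one, and the zero estimator gives $R\le1$. If $n$ is bounded, then $R^\circ(n,d)\ge R^\circ(n,2)\gtrsim1$.

If $n\to\infty$, assume for a contradiction that $R^\circ(n,d)\to0$. Put $d'=\lfloor\delta_nn\log n\rfloor$, where $\delta_n\to0$ so slowly that $\delta_n\log n\to\infty$ and $R^\circ(n,d)\ll\sqrt{\delta_n}$. Eventually $d'\le d$, while Theorem 2 gives $R^\circ(n,d')\asymp\sqrt{\delta_n}$. This contradicts monotonicity in $d$. ∎

### Proof of Corollary 2

The centred eigenvalues $\lambda_j'$ satisfy $\lambda_{j+1}\le\lambda'_j\le\lambda_j$, with $\lambda_{d+1}=0$. Hence
$$\sum_{j>k}|\lambda_j-\lambda_j'|\le\lambda_{k+1}\le1/k .$$
The centred sample covariance has expected Frobenius error at most $3/\sqrt n$, so (1) holds for it with an extra factor three.

Given an estimator of either spectrum, replace its first $k=\lceil n^{1/3}\rceil$ entries by the sample eigenvalues for the other. This shows that the two minimax risks differ by $O(n^{-1/3})$. The difference is negligible, because $\sqrt{d/(nL)}=n^{-1/3}e^{L/6}/\sqrt L$. ∎

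### Proof of Proposition 1

Since $\widehat W-d$ depends only on $K$, we may take the data vectors $z_1,\dots,z_N$ to lie in $\mathbb R^N$. Put $X_i=z_iz_i^T$. For $w\ge0$, let $\xi_i$ independently equal $1+w$ with probability $1/(1+w)$, and zero otherwise. Define
$$\psi(w)=\mathbb E\operatorname{tr}\Big(\cos\Big(t\sqrt{\textstyle\sum_i\xi_iX_i}\Big)-I\Big).$$
The trace is bounded by $2n$ in absolute value, and it is computed from the eigenvalues of a random principal submatrix of $K$.

We have $\mathbb E\xi_i^k=(1+w)^{k-1}$ for $k\ge1$. In the power series of the cosine, a word of length $k$ with $l$ distinct indices thus has weight $(1+w)^{k-l}$. So $\psi$ extends to an entire function $\sum_Jc_Jw^J$, and
$$\psi(-1)=\widehat W(t)-d .$$

*Taylor coefficients.* We use the matrix representation of Bernoulli variables on the toy Fock space $(\mathbb C^2)^{\otimes N}$ (Meyer, 1993). Its orthonormal basis is indexed by the subsets of $\{1,\dots,N\}$. Let $a_i$ remove $i$ from a subset, giving zero if $i$ is absent. Put
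$$n_i=a_i^*a_i,\qquad U_i=I-n_i+a_i^*,\qquad V_i=I-n_i+wa_i .$$
On the $i$th factor, $U_iV_i=\left(\begin{smallmatrix}1&w\\1&w\end{smallmatrix}\right)$. The upper left entry of its $k$th power is $(1+w)^{k-1}=\mathbb E\xi_i^k$. Define
$$\mathcal D=\begin{pmatrix}0&\sum_iz_ie_i^T\otimes U_i\\ \sum_ie_iz_i^T\otimes V_i&0\end{pmatrix}.$$
The upper left block of $\mathcal D^2$ is $\sum_iX_i\otimes U_iV_i$. Hence $\psi(w)+N$ is the sum of the $N$ diagonal entries of the upper left block of $\cos(t\mathcal D)$ that correspond to the empty subset.

A product contributing to $c_J$ leads from the empty subset back to itself with exactly $J$ removals. It never visits a subset of size greater than $J$. We may therefore compress $\mathcal D$ to subsets of size at most $J$ without changing $c_J$.

On this subspace $\|\sum_iX_i\otimes n_i\|\le J$. So the compressions of $\sum_iz_ie_i^T\otimes a_i^*$ and $\sum_iz_ie_i^T\otimes n_i$, and their adjoints, have norm at most $\sqrt J$. For $|w|=64$, the compressed $\mathcal D$ is thus within $65\sqrt J$ of the self-adjoint matrix obtained by setting $U_i=V_i=I$. Its cosine at time $t$ has norm at most $e^{65t\sqrt J}$. Cauchy's estimate gives, for $J\ge1$,
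$$|c_J|\le n\,64^{-J}e^{65t\sqrt J}\le n\,(e/64)^Je^{1057t^2}.$$

*Extrapolation.* Interpolate $\psi$ at the nodes $l/M$, for $l=0,\dots,M$, and evaluate the interpolant at $-1$. The absolute values of the Lagrange weights sum to at most $(2M)^M2^M/M!\le(4e)^M$. Since $4e^2/64<1/2$, the extrapolation error is at most
$$\big(1+(4e)^M\big)\sum_{J>M}|c_J|\le n^{O_B(1)}2^{-M}.$$
Take $M$ to be a large multiple of $\log n$. The weights are then polynomial in $n$. Averaging over polynomially many random subsets at each node gives the stated accuracy, and the same subsets serve for all $t$. ∎

### Proof of Theorem 3

Substituting $u=t|s|$ shows that, for an absolute constant $c_0$,
$$\int_0^\infty\Big(\cos ts-1+\tfrac12t^2s^2\,\mathbf 1\{t\le1\}\Big)\frac{dt}{t^3}=\tfrac14s^2\log s^2+c_0s^2 .$$
The part of the integral over $[0,1]$ lies between $0$ and $s^4/48$. The remaining part is $\varphi(s)-\frac12$. Applying this at $\delta s$ gives, for every $\delta>0$,
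$$\Big|\,s^2\log s^2-4\int_\delta^\infty\frac{\cos ts}{t^3}\,dt+\frac2{\delta^2}+(4c_0+2\log\delta)s^2\Big|\le\frac{\delta^2s^4}{12}.\tag{11}$$

**Upper bound.** We have $\sum_js_j^2=\nu$ and $H=\log\nu-\frac1\nu\sum_js_j^2\log s_j^2$. Taking $\delta=1/n$ in (11) gives
$$H=h_0-\frac4\nu\int_{1/n}^\infty\frac{W(t)}{t^3}\,dt+O(1/n),\qquad h_0=\log\frac{\nu}{n^2}+\frac{2dn^2}\nu+4c_0 .$$
Let $\omega=\sqrt{4(1-\varepsilon)\log d}$. Choose a step function $f$ that comes within $\varepsilon$ of the infimum defining $\kappa$, and set
$$\widehat H=h_0-\frac4\nu\Big(\int_{1/n}^\omega\frac{\widehat W(t)}{t^3}\,dt+\frac1{\omega^2}\int_0^1f(u)\,\widehat W(\omega u)\,du\Big).$$
Since $\int_\omega^\infty t^{-3}W(t)\,dt=\omega^{-2}\sum_j\varphi(\omega s_j)$, the absolute bias is at most
$$\frac{4d(\kappa+\varepsilon)}{\nu\omega^2}+O(1/n)=\Big(\frac{\kappa+\varepsilon}{(1-\varepsilon)^2}+o(1)\Big)\frac d{n\log d}.$$

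By Theorem 1, the standard deviation of $\widehat W(t)$ is $O(t^2\sqrt{n+d})$ for $t\le1$, and $O(t\,d^{1-\varepsilon/2})$ for $t\le\omega$. Minkowski's inequality bounds the standard deviation of $\widehat H$ by
$$O\Big(\frac{\sqrt{n+d}\,\log n+d^{1-\varepsilon/2}}n\Big)=o\Big(\frac d{n\log d}\Big).$$
The event $N>n$ adds $O(\log^2d/n)$ to the mean squared error, which is also negligible.

**Lower bound.** Let $\mathcal Y$ be the space of functions $\int_0^1f(t)\cos(t\,\cdot)\,dt$ with $f\in L^1[0,1]$. Then $\kappa$ is the distance from $\varphi$ to $\mathcal Y$ among even continuous functions vanishing at infinity. It is positive: an even Schwartz function whose Fourier transform is non-negative, non-zero and supported in $1<|t|<2$ annihilates $\mathcal Y$ but not $\varphi$.

The Hahn–Banach and Riesz theorems give an even signed measure $\sigma$ with
$$\|\sigma\|=1,\qquad\mathcal F\sigma=0\text{ on }[-1,1],\qquad\int\varphi\,d\sigma=\kappa .$$
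Put $\sigma_\varepsilon(ds)=\rho(\varepsilon s)\,\sigma(ds)$, with $\rho$ as in the proof of Theorem 2. This measure has norm at most one and a finite sixth absolute moment. Its Fourier transform vanishes for $|t|\le1-\varepsilon$, so its mass and second moment are zero. Integrating (11) and letting $\delta\to0$ gives
$$\int s^2\log s^2\,d\sigma_\varepsilon=4\kappa_\varepsilon,\qquad\kappa_\varepsilon=\int_{1-\varepsilon}^\infty\frac{\mathcal F\sigma_\varepsilon(t)}{t^3}\,dt .$$
By dominated convergence, $\kappa_\varepsilon\to\kappa$ as $\varepsilon\to0$. We take $\varepsilon$ small enough that $\kappa_\varepsilon>0$.

Now let $\omega=\sqrt{4(1+\varepsilon)\log d}$ and $h=(1-\varepsilon)/\omega$. Complete $2\sigma_\varepsilon^+$ and $2\sigma_\varepsilon^-$ to probability measures by adding the same atom at zero. Let $\pi_0,\pi_1$ be their images under $s\mapsto hs$. These satisfy the hypothesis of Lemma 2, have equal second moments, and obey
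$$\int s^2\log s^2\,d(\pi_0-\pi_1)=8\kappa_\varepsilon h^2 .$$

Under hypothesis $\theta$, draw $s_1,\dots,s_{d-1}$ independently from $\tilde\pi_\theta$, and put $s_d^2=(1+\varepsilon)n$. Let $\Lambda=\sum_as_a^2$ and $Y=\sum_as_a^2\log s_a^2$. The distribution $p_a=s_a^2/\Lambda$ has entropy $H(p)=\log\Lambda-Y/\Lambda$.

For $a<d$ we have $\mathbb Es_a^2=O(\omega^{-2})$, and both $s_a^2$ and $s_a^2\log s_a^2$ have second moments $O(1)$. The mean $\Lambda_0$ of $\Lambda$ is the same under both hypotheses, and $\Lambda_0\sim(1+\varepsilon)n$ because $d\ll n\log n$. Both $\Lambda$ and $Y$ have standard deviation $O(\sqrt d)$, and $\mathbb E_\theta Y=O(n\log n)$. Hence
$$H(p)=H_\theta+O_{\mathbb P}\Big(\frac{\sqrt d\,\log n}n\Big),\qquad H_\theta=\log\Lambda_0-\frac{\mathbb E_\theta Y}{\Lambda_0}.$$
The half-distance between the two values is
$$\Delta=\tfrac12|H_0-H_1|\sim\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}\,\frac{\kappa_\varepsilon d}{n\log d},$$
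which dominates the random error.

Observe Poisson counts with means $s_a^2$. By Lemma 2, the divergence between their two laws is $O(de^{\omega-\omega^2/4})=o(1)$. Their total is at least $n$ with probability tending to one. As in the proof of Theorem 2, any estimator $\widehat H$ with worst-case absolute risk $\mathcal R$ can then be applied to them. Under either hypothesis,
$$\mathbb E_\theta\min\{|\widehat H-H_\theta|,\,2\Delta\}\le\mathcal R+o(\Delta).$$
The truncated form of (3) gives $\mathcal R\ge(1-o(1))\Delta$.

Let $\varepsilon\to0$ in both bounds. The upper bound holds for the root mean squared error over all distributions on the sphere, and the lower bound holds for the absolute error over discrete distributions. Every version of the theorem follows. ∎
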